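# Regular decision processes are the limit of exact planning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Regular decision processes, Non-Markovian decision processes, POMDPs, Undecidability

**Abstract.** Regular Decision Processes (RDPs) can be solved exactly, whereas POMDPs cannot. We ask whether some model more expressive than RDPs can still be solved exactly, and prove that none can if it is closed under composition. Take any environment with finitely many actions and observations, and let a finite-state task operate a few independent copies of it. If the environment is an RDP, then every task has a finite-state optimal policy. If it is not, then no algorithm finds an optimal first action for tasks with six copies. If, in addition, its probabilities are computable, then one fixed task has no computable optimal policy. These tasks do not depend on the dynamics of the environment, and any rational discount factor will do. For finite-state POMDPs with rational probabilities, we prove the same dichotomy for the problem of comparing the optimal value with a threshold.

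## 1. Introduction

A modeler who drops the Markov assumption must decide how the past is allowed to matter. A door may open only if a key was collected earlier. A robot may be paid only when it has served as many cups as were ordered. The chance that a treatment works may have to be estimated from all earlier trials. The first dependence is regular: a finite automaton can track it. The other two are not, although they look harmless. One needs a single counter, and the other a single unknown parameter.

Brafman and De Giacomo [1] introduced Regular Decision Processes (RDPs) to capture dependence of the first kind. An RDP has an optimal finite-state policy, which can be computed from its automaton in polynomial time. In contrast, optimizing a POMDP is undecidable [2]. They end their paper by proposing a search for further models, based on other restrictions on the hidden state or on richer properties of the history, such as context-free ones. How far beyond regularity can we go before exact planning becomes impossible?

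We show that we cannot go beyond it at all, provided the model is *compositional*. By this we mean that if it can describe a system, then it can also describe several independent instances of that system connected by a finite-state mechanism. A robot that serves several people is such a composition, and so is a clinic that chooses among several treatments.

Our main result, Theorem 3.3, applies to every environment $E$ with finitely many actions and observations. If $E$ is not an RDP, then:

- one fixed composition of three copies of $E$ has no finite-state optimal policy;
- no algorithm finds an optimal first action for compositions of six copies of $E$;
- if $E$ is computable, one fixed composition of eleven copies has no computable optimal policy.

The first statement is a converse to Theorem 3.6 of [1]. The others identify RDPs as the largest compositional class that can be solved exactly. For POMDPs, Theorem 5.1 adds that the classical value problem is undecidable on the compositions of *any single* rational POMDP that is not an RDP.

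The difficulty is that we cannot design the environment, and we know almost nothing about it. It need not have a finite description or a reset action. Its histories may differ only through arbitrarily small changes in probabilities, and the mechanism connecting the copies sees only samples. We overcome this by computing with differences of optimal values. These differences can express a distance between the predictions of two histories, and from this distance we build an exact counter.

Our results concern exact optimality. In a computable environment with discounting, an $\epsilon$-optimal action can always be found by truncating the horizon. Some composition is also necessary: we give a non-regular POMDP for which all tasks on a single copy are solvable.

Section 2 reviews the models and related work. Section 3 defines composition and states the main theorem, which is proved in Section 4. Section 5 treats the value problem. Section 6 applies the results to existing models, and Section 7 concludes.

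## 2. Background and related work

### 2.1. Decision process models

Fix finite sets $A$ of actions and $O$ of observations, let $\Sigma=A\times O$, and fix a rational discount factor $0<\gamma<1$. We describe dynamics through observable quantities only, as in non-Markovian decision processes [1] and predictive state representations (PSRs) [3].

**Definition 2.1.** An *environment* $E$ is a function $p:\Sigma^*\to[0,1]$ such that $p(\varepsilon)=1$ and $\sum_{o}p(h(a,o))=p(h)$ for all $h\in\Sigma^*$ and $a\in A$.

Here, $p(h)$ is the probability of receiving the observations in $h$ when its actions are executed. Let $H$ be the set of *possible* histories, those with $p(h)>0$. For $h\in H$ and $z\in\Sigma^*$, the *prediction* of the test $z$ is $P(z|h)=p(hz)/p(h)$. We write $h\approx h'$ if $h$ and $h'$ have the same predictions for all tests. We call $E$ *computable* if an algorithm, given $h$, approximates $p(h)$ to any requested precision.

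**Definition 2.2.** An environment is *regular* if $\approx$ has finitely many classes.

On possible histories, these are exactly the dynamics of RDPs. If $h\approx h'$ and $h\sigma\in H$, then $h\sigma\approx h'\sigma$, so the classes form a transducer that outputs the next-observation probabilities. Conversely, possible histories leading to the same state of such a transducer are equivalent. A history-dependent reward, scaled to $[0,1]$, is covered too: add an observed bit whose mean is that reward.

A POMDP with finitely many states defines the environment
$$p(\sigma_1\cdots\sigma_n)=\beta D_{\sigma_1}\cdots D_{\sigma_n}\mathbf 1 .$$
The row vector $\beta$ is the initial belief. The substochastic matrix $D_{(a,o)}$ gives the probability, under $a$, of each transition together with the observation $o$. The POMDP is *rational* if all these entries are rational.

Policies map histories to actions. A policy is *regular* if a finite-state transducer computes it. It is *computable* if an algorithm returns its action on every history that it reaches with positive probability.

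### 2.2. Undecidability in planning

Exact optimization is undecidable for POMDPs [2], for recursive MDPs, including discounted ones [4,5], and for non-rectangular robust MDPs [6]. The computability of optimal policies in general history-based environments is studied in [7]. Each of these results concerns a particular rich class, whose dynamics can be designed for the reduction. They leave open whether some other extension of RDPs is solvable. There are also positive results on approximation, for example for posterior-deterministic POMDPs [8], which our results do not affect.

### 2.3. Maximality of regular languages

The closest precedent is in language theory. Zetzsche, Kuske and Lohrey [9] proved that a class of languages closed under Boolean operations and rational transductions contains the arithmetical hierarchy as soon as it contains one non-regular language. Bojańczyk et al. [10] proved an analogue for infinite words. Jančar and Šíma [11] found a counter inside every non-regular deterministic context-free language.

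From [9] we take the idea of counting with infinitely many Myhill–Nerode classes. That proof relies on complementation and on quantification over lists of words. We have only maximization, expectation, and a fixed number of histories that can be extended but never reset.

We borrow three further tools. We remove subtraction by adding a common offset, as Balaji et al. [12] do for value iteration; they credit the technique to Allender et al., and Turakainen [13] used a similar device for probabilistic automata. We verify computations cell by cell, as in [14]. In Section 5 we use the linear hull of Bell and Smertnig [15].

## 3. Composing decision processes

### 3.1. Tasks

A task is a finite MDP that can consult copies of an environment.

**Definition 3.1.** A *task with $k$ copies* is a tuple $T=\langle Q,q_0,B,\mu,r\rangle$. Here $Q$ is a finite set of control states, $q_0\in Q$ is initial, $B$ is a finite set of actions, and $r:Q\to\mathbb Q$ is a reward function. Each $\mu(q,b)$ is a rational probability distribution over *instructions* of two kinds:

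- *skip* to a state $q'\in Q$;
- *send* $a\in A$ to copy $i\le k$ and, on receiving $o$, go to $\delta(o)$, where $\delta:O\to Q$ is part of the instruction.

The process $T[E]$ starts in $q_0$ with $k$ independent copies of $E$, each with the empty history. In state $q$, the agent receives $r(q)$ and chooses $b$. An instruction is then drawn from $\mu(q,b)$ and executed. Copies that are not addressed do not change. The agent observes the instruction and the answer, and maximizes the expected $\gamma$-discounted sum of rewards.

When we specify fewer actions in some state, the remaining actions repeat one of them. We write $\bot$ for an absorbing state with reward zero.

**Example 3.2.** Let $E$ be a coin whose bias is drawn uniformly from $[0,1]$. A task that lets the agent choose which copy to toss, and pays for heads, is a Bayesian multi-armed bandit. Additional control states can express switching costs or rules about the order of the tosses.

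A *configuration* is a tuple $c=(h_1,\dots,h_k)\in H^k$. The agent always knows the control state and the configuration, so $T[E]$ is a discounted MDP on the countable set $Q\times H^k$. We use two standard facts [16]. The optimal value function $V^*$ is the unique bounded solution of the Bellman equation. A policy is optimal iff it chooses a maximizing action at every history that it reaches with positive probability. In particular, optimal policies exist.

### 3.2. The dichotomy

**Theorem 3.3.** *Let $E$ be an environment.*

*If $E$ is regular, then $T[E]$ has a regular optimal policy for every task $T$. If its probabilities are also rational, then for each fixed $k$, such a policy and its value can be computed in time polynomial in the size of $T$.*

*If $E$ is not regular, then:*

*(a) There is a task $T$ with three copies such that $T[E]$ has no regular optimal policy.*

*(b) No algorithm, given a task $T$ with six copies, always returns an optimal first action of $T[E]$.*

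*(c) If $E$ is computable, there is a task $T$ with eleven copies such that $T[E]$ has no computable optimal policy.*

*The tasks in (a) and (c), and the reduction in (b), depend only on $A$, $O$ and $\gamma$. All their rewards are $0$ or $1$.*

The regular case is the argument of [1]. The process $T[E]$ is an RDP with states $Q\times(H/{\approx})^k$, and the corresponding finite MDP is solved by linear programming. We turn to the other case.

## 4. Non-regular environments

We first show that tasks can solve equations involving subtraction, and hence evaluate recursive predicates. We then construct a distance, a counter, and a simulation of Turing machines.

### 4.1. Equations with subtraction

A *move* is either the idle move $\circ$ or a pair $(i,\sigma)$ with $i\le k$ and $\sigma\in\Sigma$. There are $K=1+k|\Sigma|$ moves. The move $s=(i,\sigma)$ is *possible* at $c$ if $h_i\sigma\in H$, and then $cs$ denotes $c$ with $h_i$ replaced by $h_i\sigma$. For a bounded function $f$ on configurations, put
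$$(X_sf)(c)=P(\sigma|h_i)\,f(cs),$$
with value zero if the move is impossible. Let $X_\circ f=f$.

**Definition 4.1.** A *form* in the unknown functions $f_1,\dots,f_n$ is an expression $L=\sum_{s,l}\alpha_{s,l}X_sf_l$ with rational coefficients and $\sum|\alpha_{s,l}|\le1$. A *system* consists of equations
$$f_j=r_j+\lambda\max_{L\in\mathcal L_j}L(f_1,\dots,f_n),\qquad j=1,\dots,n,\tag{1}$$
where $r_j\in\{0,1\}$ and each $\mathcal L_j$ is a finite nonempty set of forms.

For every $0<\lambda<1$, the right-hand side is a contraction in the supremum norm, so a system has a unique bounded solution. Adding new unknowns with their own equations does not change the solution for the old ones at the same $\lambda$. We always include the constant function $\mathbf 1$ as an unknown, using $r_j=1$ and the zero form.

Because of the negative coefficients, (1) is not a Bellman equation. However, its solution is a difference of optimal values.

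**Lemma 4.2.** *Given a system with $n$ unknowns, let $\lambda=\gamma/(K(n+1))$. One can construct a task with control states $0,1,\dots,n,\bot$ such that, for every environment, every configuration $c$, and every $j\ge1$,*
$$V^*(j,c)-V^*(0,c)=f_j(c).$$

**Proof.** We add 1 to every coefficient and let state $0$ account for what was added. Put $r_0=0$, and let $\mathcal L_0$ contain only the zero form. For each form, put $\alpha_{s,0}=-\sum_{l\ge1}\alpha_{s,l}$.

State $j\in\{0,\dots,n\}$ has reward $r_j$, and its actions are the forms in $\mathcal L_j$. After the agent chooses a form, a move $s$ and a state $l\in\{0,\dots,n\}$ are drawn with probability
$$\frac{1+\alpha_{s,l}}{K(n+1)}.$$
These numbers are nonnegative and sum to 1. If $s=\circ$, the task skips to $l$. If $s=(i,(a,o))$, it sends $a$ to copy $i$, and goes to $l$ if the answer is $o$ and to $\bot$ otherwise.

Writing $V_j=V^*(j,\cdot)$, the Bellman equation is
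$$V_j=r_j+\lambda\sum_{s}\sum_{l=0}^nX_sV_l+\lambda\max_{L\in\mathcal L_j}L(V_1-V_0,\dots,V_n-V_0).$$
For $j=0$, it says that the middle term equals $V_0$. Hence the bounded functions $V_j-V_0$ solve (1). $\square$

Lemmas 4.3–4.6 hold for every $\lambda\in(0,1)$. We can therefore complete a system first and let Lemma 4.2 determine $\lambda$ afterwards.

### 4.2. Recursive predicates

Fix a system. For a form $L$ in its unknowns, the *atom* $[L>0]$ holds at the configurations where $L$ is positive. Since scaling does not affect an atom, we ignore the bound on its coefficients. Thus $[\mathbf 1>0]$ is *true* and $[0>0]$ is *false*.

*Formulas* are built from atoms and predicate names using $\wedge$, $\vee$, and $\langle s\rangle$ for non-idle moves $s$. The formula $\langle s\rangle\varphi$ holds at $c$ iff $s$ is possible at $c$ and $\varphi$ holds at $cs$. A *program* is a finite list of possibly recursive definitions $Z\equiv\varphi$, one for each predicate name. Its meaning is its least solution.

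**Lemma 4.3.** *Given a system and a program, one can extend the system with an unknown $f_Z$ for every predicate $Z$, such that $f_Z\ge0$, and $f_Z(c)>0$ iff $Z$ holds at $c$.*

**Proof.** Introduce an unknown for every subformula, with equations
$$f_{[L>0]}=\lambda\max(0,L),\qquad f_{\langle s\rangle\varphi}=\lambda X_sf_\varphi,\qquad f_Z=\lambda f_\varphi\ \text{ for } Z\equiv\varphi,$$
$$f_{\varphi\vee\psi}=\lambda\max(f_\varphi,f_\psi),\qquad f_{\varphi\wedge\psi}=\lambda^2\min(f_\varphi,f_\psi).$$
The last equation abbreviates two equations of the form (1), namely $f'=\lambda\max(-f_\varphi,-f_\psi)$ and $f_{\varphi\wedge\psi}=\lambda(-f')$.

With the original unknowns fixed, the displayed equations define a monotone contraction that preserves nonnegativity. Its iterates from zero therefore increase to the solution. By induction on $t$, the sets on which the $t$-th iterates are positive form the $t$-th stage of the corresponding Boolean iteration from empty sets. All connectives commute with increasing unions, so the union of these stages is the least solution of the program. $\square$

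### 4.3. A distance between histories

For two distinct copies $i,i'$, introduce unknowns $d$ and $d_\sigma$, for $\sigma\in\Sigma$, with
$$d=\lambda\max_{\sigma}\max\Big\{\pm\tfrac12\big(X_{(i,\sigma)}\mathbf 1-X_{(i',\sigma)}\mathbf 1\big),\ X_{(i,\sigma)}d_\sigma\Big\},\qquad d_\sigma=\lambda X_{(i',\sigma)}d.$$
Unfolding these equations shows that $d$ depends only on the histories $h,h'$ of the two copies:
$$d(h,h')=\sup_{z\in\Sigma^*,\,\sigma\in\Sigma}\frac{\lambda^{2|z|+1}}2\,\big|P(z\sigma|h)P(z|h')-P(z\sigma|h')P(z|h)\big|.\tag{2}$$
In particular, we get the same function for every pair of copies. We will not need the triangle inequality.

**Lemma 4.4.** *We have $d(h,h')=0$ iff $h\approx h'$. If $E$ is not regular, then $d$ takes arbitrarily small positive values.*

**Proof.** If $h\approx h'$, all terms in (2) vanish. Conversely, suppose that they all vanish. We show $P(z|h)=P(z|h')$ by induction on $|z|$, starting from the empty test. If the common value for $z$ is positive, dividing the term for $z,\sigma$ by it gives equality for $z\sigma$. If it is zero, both predictions of $z\sigma$ are zero.

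Now suppose there are infinitely many classes, and fix $n$ and $\eta>0$. By the pigeonhole principle, there are two inequivalent histories whose predictions agree within $\eta$ on all tests of length at most $n+1$. For this pair, the terms with $|z|\le n$ are at most $\eta$, and the others are at most $\lambda^{2n}$. $\square$

### 4.4. Counters

A counter will be the number of steps remaining on an optimal path in a stopping problem. We make the path long by rewarding only histories that resemble a distant target. We make it unique by breaking ties, using a small positive distance as a tolerance.

A counter uses five copies. One is the *pointer*, with history $h$. The other four hold *parameters* $m,v,u,u'$. Enumerate $\Sigma=\{\sigma_1,\dots,\sigma_J\}$, and let $s_j$ be the move that appends $\sigma_j$ to the pointer. Introduce unknowns
$$g_0=\tfrac\lambda2\big(d(v,m)-d(h,m)\big),\qquad g_j=\lambda X_{s_j}R\quad(1\le j\le J),$$
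$$R=\max\{0,g_0,\dots,g_J\}.$$
Substituting the right-hand sides of the $g_j$ puts the last equation in the form (1). These functions depend only on $h,m,v$. For $0\le j\le J$, define
$$\mathit{Sel}_j\equiv\big[d(u,u')>R-g_j\big]\wedge\bigwedge_{l<j}\big[R-g_l>d(u,u')\big].$$
Whatever the parameters are, at most one $\mathit{Sel}_j$ holds. Put
$$\mathit{Zero}\equiv\mathit{Sel}_0,\qquad \mathit{Dec}\,\varphi:=\bigvee_{j=1}^J\big(\mathit{Sel}_j\wedge\langle s_j\rangle\varphi\big),\qquad \mathit{Valid}\equiv\mathit{Zero}\vee\mathit{Dec}\,\mathit{Valid}.$$

Thus, $\mathit{Valid}$ holds iff following the selected moves leads to $\mathit{Zero}$ after finitely many possible moves. The number of these moves is the *value* of the counter. If the counter is valid with value $x$, then:

- $\mathit{Zero}$ holds iff $x=0$;
- $\mathit{Dec}\,\varphi$ holds iff $x>0$ and $\varphi$ holds after the selected move. This move changes only the pointer and leaves the counter valid, with value $x-1$.

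So every valid counter behaves exactly, in every environment. Non-regularity is needed only to obtain large values.

**Lemma 4.5.** *Suppose $E$ is not regular. For every $N$, there are parameters $m,v,u,u'$ such that each of $0,\dots,N$ is the value of the counter for some history of the pointer.*

**Proof.** Choose $m\in H$ inequivalent to all possible histories of length at most $N$. Among these finitely many histories, let $v$ minimize $d(v,m)$. View $R$ and the $g_j$ as functions of the pointer. Then $g_0(h)\le0$ whenever $|h|\le N$, while $g_0(m)>0$ by Lemma 4.4. Applying $R(h)\ge\lambda P(\sigma|h)R(h\sigma)$ along $m$ gives
$$R(\varepsilon)\ge\lambda^{|m|}p(m)R(m)>0.$$

We construct a path starting at $h^0=\varepsilon$. Given $h^t$ with $R(h^t)>0$, let $j_t$ be the least index such that $g_{j_t}(h^t)=R(h^t)$. If $j_t=0$, stop. Otherwise, $h^{t+1}=h^t\sigma_{j_t}$ is possible, and $R(h^{t+1})\ge R(h^t)/\lambda$. Since $R$ is bounded, the path stops at some $h^n$. There $g_0(h^n)>0$, so $n>N$.

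By Lemma 4.4, choose $u,u'$ such that $d(u,u')$ is positive and smaller than every positive number among the finitely many gaps $R(h^t)-g_j(h^t)$. This choice does not affect the gaps. Then $\mathit{Sel}_{j_t}$ holds at $h^t$ for all $t\le n$, so the counter has value $n-t$ at $h^t$. $\square$

### 4.5. Turing machines

Consider a deterministic machine $M$ with one two-way infinite tape. Its head starts on the blank cell $0$, and an input $e\ge0$ is written as tallies $\bullet$ in cells $1,\dots,e$. It may halt with output $0$ or $1$, recorded in its state, after which its configuration stays fixed.

Let $\Gamma$ be the set of cell contents, where a content includes the machine's state if the head is present. Write $\square$ for a blank without the head, and $\mathit{start}$ for the initial content of cell $0$. Let $C(x,y)$ be the content of cell $x-y$ at time $y$. There is a local rule $F:\Gamma^3\to\Gamma$ such that, for $y>0$,
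$$C(x,y)=F\big(C(x-2,y-1),\,C(x-1,y-1),\,C(x,y-1)\big).\tag{3}$$
Also, $C(x,y)=\square$ for $x<0$. Evaluating (3) requires only decrementing $x$ and $y$.

We hold $x$ and $y$ in counters 1 and 2. They have separate pointers and share their parameters, so they occupy six copies. An optional counter 3, on five further copies, holds the input $e$. Without it, the input is $0$. Subscripts indicate the counter to which a formula refers. Decrementing one counter does not affect the others.

**Lemma 4.6.** *Given $M$, one can construct a program with predicates $\mathit{Out}_0$ and $\mathit{Out}_1$ that has the following property in every non-regular environment. Suppose copies $1,\dots,6$ have empty histories, and counter 3, if present, is valid. Then $\mathit{Out}_b$ holds iff $M$ halts on the input with output $b$.*

**Proof.** We first express $C(x,0)=\tau$ by a predicate $\mathit{Init}_\tau$. Let $\mathit{Init}_{\mathit{start}}\equiv\mathit{Zero}_1$. Without counter 3, let $\mathit{Init}_\square\equiv\mathit{Dec}_1\,\mathit{true}$. With counter 3, define
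$$\mathit{Le}\equiv\mathit{Zero}_1\vee\mathit{Dec}_1\mathit{Dec}_3\,\mathit{Le},\qquad \mathit{Gt}\equiv\mathit{Dec}_1(\mathit{Zero}_3\vee\mathit{Dec}_3\,\mathit{Gt}).$$
On valid counters, these express $x\le e$ and $x>e$, by induction on $x$. Let $\mathit{Init}_\bullet\equiv\mathit{Le}\wedge\mathit{Dec}_1\,\mathit{true}$ and $\mathit{Init}_\square\equiv\mathit{Gt}$. In both cases, the remaining $\mathit{Init}_\tau$ are false.

Next, we define predicates $\mathit{Cell}^{\,l}_\tau$ for $l=0,1,2$. For $l=1,2$, let
$$\mathit{Cell}^{\,l}_\square\equiv\mathit{Zero}_1\vee\mathit{Dec}_1\,\mathit{Cell}^{\,l-1}_\square,\qquad \mathit{Cell}^{\,l}_\tau\equiv\mathit{Dec}_1\,\mathit{Cell}^{\,l-1}_\tau\quad(\tau\ne\square).$$
For $l=0$, let
$$\mathit{Cell}^{\,0}_\tau\equiv(\mathit{Zero}_2\wedge\mathit{Init}_\tau)\ \vee\bigvee_{F(\tau_2,\tau_1,\tau_0)=\tau}\mathit{Dec}_2\big(\mathit{Cell}^{\,2}_{\tau_2}\wedge\mathit{Cell}^{\,1}_{\tau_1}\wedge\mathit{Cell}^{\,0}_{\tau_0}\big).$$
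When all counters are valid, $\mathit{Cell}^{\,l}_\tau$ holds iff $C(x-l,y)=\tau$. This follows from (3), by induction on $y$ and, for each $y$, on $l$.

Finally, let $\Gamma_b$ be the set of contents that record halting with output $b$, and define
$$\mathit{Out}_b\equiv\Big(\mathit{Valid}_1\wedge\mathit{Valid}_2\wedge\bigvee_{\tau\in\Gamma_b}\mathit{Cell}^{\,0}_\tau\Big)\vee\bigvee_s\langle s\rangle\mathit{Out}_b,$$
where $s$ ranges over the moves on copies $1,\dots,6$. From empty histories, these moves reach every tuple in $H^6$. So $\mathit{Out}_b$ holds iff some such tuple makes both counters valid, with values satisfying $C(x,y)\in\Gamma_b$.

This implies that $M$ outputs $b$. Conversely, if $M$ outputs $b$, then $C(x,y)\in\Gamma_b$ for some $x,y\ge0$, and Lemma 4.5 with $N=\max(x,y)$ supplies the tuple. $\square$

### 4.6. Proof of Theorem 3.3

Let $E$ be non-regular. Given a system with two designated unknowns $f^0,f^1$, take the task of Lemma 4.2 and add a state $\mathit{ask}$ with reward zero. Its action $b\in\{0,1\}$ skips to the control state of $f^b$. At configuration $c$, the value of action 0 minus the value of action 1 is
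$$\gamma\big(f^0(c)-f^1(c)\big).\tag{4}$$

For (a) and (c), we also add an initial state $\mathit{mix}$, associated with a set $I$ of copies. It has reward zero, and the agent's action has no effect there. It draws uniformly among the following instructions: skip to $\mathit{ask}$, or send some $a\in A$ to some copy in $I$ and stay in $\mathit{mix}$. Every sequence of possible moves on $I$, followed by the skip, has positive probability under every policy. Hence, an optimal policy must answer optimally after each such sequence.

**(a)** Let $I=\{1,2,3\}$, $f^0=d(h_1,h_3)$ and $f^1=d(h_1,h_2)$. Consider any regular policy. There are inequivalent $h,h'\in H$ that lead its transducer to the same state when they are played on copy 1. Continue both runs by playing $h$ on copy 2, playing $h'$ on copy 3, and skipping to $\mathit{ask}$. The policy gives the same answer in both runs. By (4) and Lemma 4.4, only $0$ is optimal in the first run, and only $1$ in the second.

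**(b)** Let $K_b$ be the set of $e$ such that the $e$-th program, on input $e$, outputs $b$. No total computable function $\chi:\mathbb N\to\{0,1\}$ equals $0$ on $K_0$ and $1$ on $K_1$, as one sees by applying $\chi$ to an index of $1-\chi$.

Given $e$, construct a machine that starts on blank tape and runs the $e$-th program on $e$. Apply Lemmas 4.6 and 4.3 with six copies, let $f^b=f_{\mathit{Out}_b}$, and start the task in $\mathit{ask}$. If $e\in K_b$, then $f^b>0=f^{1-b}$ at the initial configuration, so only $b$ is optimal. An algorithm that always returns an optimal first action would therefore compute such a function $\chi$.

**(c)** Let $M$ be the fixed machine that, on input $e$, runs the $e$-th program on $e$. Use all three counters, let $f^b=f_{\mathit{Out}_b}$, and let $I=\{7,\dots,11\}$. If the task reaches $\mathit{ask}$ with counter 3 valid and of value $e\in K_b$, then only $b$ is optimal.

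Since $E$ is computable, every unknown can be approximated to any precision at any given configuration. Indeed, iterating (1) converges at the known rate $\lambda$. To approximate a term $X_sf$ within an iterate, first approximate the probability of the move. Either this probability is small enough to neglect the term, or it is certified to be positive and we recurse.

The assertion that a sequence of moves is possible and gives counter 3 the value $e$ is witnessed by finitely many strict inequalities between computable reals. It is thus semidecidable. By Lemma 4.5, such a sequence exists for every $e$, so a dovetailed search finds one. Running a computable optimal policy along this sequence, and reading its answer at $\mathit{ask}$, would again compute a function $\chi$ as in (b).

None of the tasks constructed above refers to $p$, and all their rewards are $0$ or $1$. $\square$

Part (b) allows the algorithm to break ties as it likes. For computable $E$, it also implies that no computable function of the task gives a positive lower bound on the nonzero differences between the values of first actions. With such a bound, approximating these values would reveal an optimal action.

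## 5. The value problem for POMDPs

Undecidability for POMDPs is usually stated for the problem of comparing the optimal value with a rational threshold [2]. Section 4 does not give this, because the offset $V^*(0,\cdot)$ is an unknown real number. For POMDPs, a different construction makes the offset rational.

**Theorem 5.1.** *Let $E$ be a rational POMDP with finitely many states. Consider the problem of deciding, given a task $T$ with sixteen copies, whether the optimal value of $T[E]$ is at least $0$. This problem is solvable in polynomial time if $E$ is regular, and is undecidable otherwise.*

We first find an infinite family of histories by pumping, and then a statistic that orders them.

### 5.1. A monotone statistic

**Lemma 5.2.** *If a rational finite-state POMDP is not regular, then there are $u,w\in\Sigma^*$ such that the histories $uw^n$, $n\ge0$, are possible and pairwise inequivalent.*

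**Proof.** The functions $p_h:z\mapsto p(hz)$ span a finite-dimensional space over $\mathbb Q$, on which each letter acts linearly by $p_h\mapsto p_{h\sigma}$. A history is possible iff $p_h\ne0$. Two possible histories are equivalent iff their functions are proportional.

Finite unions of subspaces are closed under intersection and satisfy the descending chain condition. So there is a smallest such union containing $\Omega=\{p_h:h\in\Sigma^*\}$, its linear hull [15]. Call the maximal subspaces of this union *components*. Recall that a rational vector space is not a finite union of proper subspaces. Minimality gives two facts:

1. Each letter maps each component into a component, because the preimage of the hull under the letter contains $\Omega$.
2. For a component $W$, finitely many proper subspaces of $W$ cannot cover $\Omega\cap W$.

Let $\ell$ be the largest dimension of a component. Non-regularity gives $\ell\ge2$. Form a graph on the components of dimension $\ell$, with an edge labeled $\sigma$ whenever $\sigma$ maps one onto another. Each walk induces a linear isomorphism.

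We claim that infinitely many isomorphisms arise, even up to scalars. Using fact 1, follow a history through a sequence of components. Consider the last step at which the image of the current component has dimension less than $\ell$. If there is no such step, consider instead the line spanned by $p_\varepsilon$ at the start. Only finitely many subspaces arise in this way, and all later steps follow edges of the graph. If the claim failed, then $\Omega$ would be covered by finitely many subspaces of dimension less than $\ell$, contradicting fact 2.

Every walk is a concatenation of boundedly many closed walks and edges. Hence, the closed walks at some component $W$ induce an infinite submonoid of $\mathrm{PGL}(W)$. If all its elements had finite order, it would be a torsion group that embeds in $\mathrm{GL}_{\ell^2}(\mathbb Q)$. Such groups are finite, by the classical theorems of Schur and Minkowski. So some word $w$ induces an automorphism $g$ of $W$ with no scalar positive power.

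Choose $N\ge1$ such that every ratio of eigenvalues of $g$ that is a root of unity is an $N$-th root of unity. Suppose $g^tv=\kappa v$ for some $v\ne0$ and $t\ge1$. The polynomial $X^t-\kappa$ has distinct roots, so $v$ is a sum of complex eigenvectors of $g$ whose eigenvalues have the same $t$-th power. They then have the same $N$-th power, so $v$ is an eigenvector of $g^N$.

The eigenspaces of $g^N$ are finitely many proper subspaces of $W$. By fact 2, some nonzero $p_u\in\Omega\cap W$ lies outside them. Its images under the powers of $g$ are nonzero and pairwise non-proportional. $\square$

**Lemma 5.3.** *In Lemma 5.2, one can choose $u,w$, together with a rational homogeneous polynomial of degree four in finitely many predictions, such that its value $\xi_n$ at $uw^n$ is strictly decreasing in $n$.*

**Proof.** We may replace $u$ by $uw^l$ or $w$ by $w^l$. Polynomials of lower degree are allowed too, since $P(\varepsilon|h)=1$. Write $p_n(z)=p(uw^nz)$ and $p_n=p_n(\varepsilon)$.

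Restrict the matrix $D_w$ to the states reachable under it from the support of $\beta D_u$, and let $\rho$ be its spectral radius. Since all $p_n$ are positive, $\rho>0$. A nonnegative right eigenvector for $\rho$ shows that $p_n/\rho^n$ is bounded away from zero. By the Perron–Frobenius theorem, the eigenvalues of modulus $\rho$ are $\rho$ times roots of unity. After replacing $w$ by a power, we therefore have
$$p_n(z)=\rho^n\big(\pi_z(n)+O(\vartheta^n)\big)$$
for some $\vartheta<1$ and real polynomials $\pi_z$, where $\pi_\varepsilon\ne0$. Thus, $P(z|uw^n)$ differs from $\pi_z(n)/\pi_\varepsilon(n)$ by an exponentially small amount.

Suppose one of these rational functions is not constant. Its consecutive differences eventually have one sign and at least inverse-polynomial size. So $P(z|uw^n)$ or its negative is eventually strictly decreasing, and we are done.

Otherwise, every prediction converges exponentially fast. By finite dimensionality, some finite set $Z$ of tests determines $\approx$. For $z\in Z$, put
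$$y_n(z)=p_n(z)p_{n+1}-p_np_{n+1}(z)=p_np_{n+1}\big(P(z|uw^n)-P(z|uw^{n+1})\big).$$
These sequences satisfy a common linear recurrence, of some order $t$. Define
$$Y_n=\sum_{z\in Z}\sum_{j=0}^{t-1}y_{n+j}(z)^2,\qquad \xi_n=Y_n/p_n^4.$$
Then $\xi_n$ is a fixed rational homogeneous polynomial of degree four in the predictions at $uw^n$. It is positive because consecutive histories are inequivalent.

By the recurrence, $Y_n$ is the squared Euclidean norm of the $n$-th iterate of a fixed vector under a fixed matrix. The Jordan form gives $Y_n=\Theta(n^a\theta^n)$ for some integer $a$ and some $\theta>0$. Hence, $\xi_n=\Theta(n^{a'}\theta'^{\,n})$ for some integer $a'$ and some $\theta'>0$. Since the predictions converge exponentially fast and $p_{n+j}\le p_n$, we have $\theta'<1$. For large $l$, it follows that $\xi_{n+l}<\xi_n$ for all $n\ge l$. Replace $u$ by $uw^l$ and $w$ by $w^l$. $\square$

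### 5.2. Proof of Theorem 5.1

The regular case is part of Theorem 3.3. In the other case, we pay the agent for reporting whether two counters are zero. The counters move independently of its choices, so truthful reporting earns a fixed amount. We also fine the agent if it cannot defend the claim that a machine does not halt. Let $M$ be a machine started on blank tape, with $C$ and $F$ as in Section 4.5.

*Counters.* Take $u,w,\xi_n$ from Lemma 5.3, and divide the copies into four blocks of four. A block is at *position* $n$ if all its copies have history $uw^n$. The task advances a block by sending the prescribed actions, and enters $\bot$ if any answer differs from the prescribed one. The probability that a block survives up to position $n$ is $a_n=p(uw^n)^4>0$.

Counter $j\in\{1,2\}$ has one block at position $2m_j$ and another at position $2i_j+1$. Its value is $m_j-i_j$. The number
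$$\Delta_j=\xi_{2m_j}-\xi_{2i_j+1}$$
is negative if this value is positive, and positive otherwise.

An *audit* of counter $j$ is a subroutine that ends in $\bot$ and has expected discounted reward $\Delta_j$. To implement it, draw one of the monomials of $\Delta_j$ uniformly, and run its four tests on the four copies of the relevant block. If all succeed, pay the coefficient, rescaled to cancel the probability of the draw and the discounting.

*The task.* Initially, fair coin tosses select independent $m_1,m_2$ with $\Pr(m_j=n)=2^{-n-1}$, advancing the blocks accordingly, and $i_1=i_2=0$. Write $x,y$ for the current values of the counters. The control state holds a *claim*. This is either *free*, or a pair $(l,\tau)$ with $l\in\{0,1,2\}$, asserting that $C(x-l,y)=\tau$. The agent chooses the first claim $(0,\tau)$, subject to $\tau$ not recording a halting state. The task then repeats the following round.

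1. The agent declares each counter *positive* or *exhausted*.
2. The claim is examined according to these declarations.
   - A free claim requires nothing.
   - For $(l,\tau)$ with $l>0$: if counter 1 is exhausted, we require $\tau=\square$. Otherwise, $(l-1,\tau)$ is an *obligation* for counter 1.
   - For $(0,\tau)$ with counter 2 exhausted: we require $\tau=\mathit{start}$ if counter 1 is exhausted, and $\tau=\square$ otherwise.
   - For $(0,\tau)$ with counter 2 positive: the agent names $\tau_2,\tau_1,\tau_0$, and we require $F(\tau_2,\tau_1,\tau_0)=\tau$. The three pairs $(l,\tau_l)$ are obligations for counter 2.

   If a requirement fails, the agent pays a fine of 1.
3. A counter $j$ is drawn uniformly, and a fair coin is tossed. On heads, the task stops, after auditing counter $j$ if it was declared exhausted. On tails, $i_j$ increases by 1. The new claim is then drawn uniformly from the obligations for counter $j$, and is free if there are none.

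We pad the steps so that their durations depend neither on $M$ nor on the agent's choices.

*Its value.* The distribution of the counters' movements depends neither on the policy nor on $M$. Let $G$ be the expected discounted audit payment under truthful declarations. By the sign of $\Delta_j$, any false declaration made with positive probability strictly lowers this payment. Since an optimal policy exists, the optimal value is at least $G$ iff some policy is almost surely truthful and never fined.

If $M$ does not halt, the agent achieves this by making only true claims. If $M$ halts, then with positive probability the initial counters point to a halting cell, and the first claim is false. Under truthful declarations, a false claim either incurs a fine or has a false obligation. With positive probability, that obligation becomes the next claim, while $x+y$ decreases and both counters stay nonnegative. So a fine has positive probability. Thus, the optimal value is at least $G$ iff $M$ does not halt.

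*The number $G$ is rational.* There are positive rationals $\omega\le1/2$ and $\nu\le1/4$ such that the contribution of counter 1 to $G$ is a rational multiple of
$$\sum_{m_1,m_2,i_2\ge0}\ \sum_{i_1\ge m_1}\omega^{m_1+m_2}\nu^{i_1+i_2}\binom{i_1+i_2}{i_1}\,a_{2m_1}a_{2m_2}a_{2i_1+1}a_{2i_2+1}\,\big(\xi_{2m_1}-\xi_{2i_1+1}\big).\tag{5}$$
Call a sequence *geometric* if it has the form $n\mapsto\beta'\Lambda^n\eta$, with rational vectors and a rational matrix of spectral radius less than 1. Such sequences have rational sums. They are closed under products, by Kronecker products, and under tail sums.

Let $\Lambda=D_w^{\otimes4}$, which is substochastic. There are rational vectors such that $a_n=\beta'\Lambda^n\eta$ and $a_n\xi_n=\beta'\Lambda^n\eta'$. Hence, $\omega^ma_{2m}$ and $\omega^ma_{2m}\xi_{2m}$ are geometric. Moreover,
$$\sum_{i_2\ge0}\nu^{i_1+i_2}\binom{i_1+i_2}{i_1}a_{2i_2+1}=\beta'\Lambda(I-\nu\Lambda^2)^{-1}\big(\nu(I-\nu\Lambda^2)^{-1}\big)^{i_1}\eta.$$
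This is geometric in $i_1$, since $\|\nu(I-\nu\Lambda^2)^{-1}\|_\infty\le1/3$. It remains so when multiplied by $a_{2i_1+1}$ or by $a_{2i_1+1}\xi_{2i_1+1}$. Summing over $i_1\ge m_1$, and then over $m_1$ and $m_2$, shows that (5) is rational. Counter 2 is symmetric.

Finally, prefix the task with a state of reward $-\gamma G$. The resulting optimal value is at least $0$ iff $M$ does not halt. $\square$

## 6. Relations to existing models

The dynamics of $T[E]$ form an environment, whose observations determine the control state and hence the reward. Call a class of environments *compositional* if, together with $E$, it contains the dynamics of $T[E]$ for every task $T$. Regular environments form such a class. So do finite-state POMDPs and finite-dimensional PSRs, by taking products. Theorem 3.3 immediately gives the following.

**Corollary 6.1.** *Consider rational rewards that depend on the last observation. Every member of a compositional class has a regular optimal policy for every such reward iff the class consists of RDPs. For a class of computable environments, the same holds with "computable optimal policy" in place of "regular optimal policy."*

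To apply our results to a proposed model, it suffices to exhibit one non-regular member.

*Richer properties of the history.* For a language $L\subseteq A^*$, consider the environment that reports, after each action, whether the actions so far form a word of $L$. By the Myhill–Nerode theorem, it is regular iff $L$ is regular. So Theorem 3.3 applies to every non-regular property, context-free or otherwise. This includes the equality between cups served and cups requested, discussed in [1].

*Restricted hidden state.* In the Tiger domain, repeated listening produces infinitely many different predictions. So Theorems 3.3 and 5.1 apply to every compositional class containing it, such as POMDP-lite models [17] with a constant hidden parameter. Theorem 3.3 also applies to the coin of Example 3.2, which after $n$ consecutive heads predicts another with probability $(n+1)/(n+2)$.

*POMDPs and PSRs.* An environment is regular iff $p$ is computed by a deterministic weighted automaton. Bell and Smertnig [15] proved that it is decidable whether a weighted automaton over $\mathbb Q$ has a deterministic equivalent. Hence, given a rational POMDP or PSR, we can decide on which side of the dichotomy it lies.

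Finally, we show that the dichotomy fails if only one copy is allowed.

**Proposition 6.2.** *There is a non-regular rational POMDP with two states for which, given any task with one copy, a regular optimal policy can be computed.*

**Proof.** An object is present with probability $1/2$. The only action is to search. It returns *hit* with probability $1/2$ if the object is present, and always returns *miss* if it is absent. After $n$ misses and no hit, the probability of a hit is $t/(2+2t)$, where $t=2^{-n}$. So the environment is not regular.

Fix a task. Let $U(q)$ and $V(q)$ be its optimal values when the object is known to be present and absent, respectively. Both are values of finite MDPs. Let $W(q,t)$ be $1+t$ times the optimal value after $n$ misses and no hit. Writing $\mu_{q,b}$ for the distribution over instructions, the Bellman equation becomes
$$W(q,t)=\max_b\Big[(1+t)r(q)+\gamma\sum_{q'}\mu_{q,b}(q')W(q',t)+\gamma\sum_\delta\mu_{q,b}(\delta)\Big(W\big(\delta(\mathit{miss}),\tfrac t2\big)+\tfrac t2\,U\big(\delta(\mathit{hit})\big)\Big)\Big].$$
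Substitute $W(q,t)=V(q)+tY(q)$. The bracket becomes $V(q,b)+t\,\Phi_{q,b}(Y)$, where $V(q,b)$ is the action value when the object is absent, and each $\Phi_{q,b}$ is affine, monotone and $\gamma$-Lipschitz. Let $Y$ be the unique solution of
$$Y(q)=\max\{\Phi_{q,b}(Y):V(q,b)=V(q)\}.$$
It is rational and computable by linear programming.

We can compute $t_0>0$ such that, for $t\le t_0$, no action with $V(q,b)<V(q)$ attains the maximum. Then $V+tY$ solves the Bellman equation for all $t=2^{-n}\le t_0$. This set is closed under halving, so by uniqueness $V+tY=W$ on it. There, the optimal action can be chosen independently of $n$. The finitely many remaining values of $n$, and the histories containing a hit, are handled by finite MDPs. $\square$

## 7. Conclusion

We showed that among compositional models, regularity is necessary as well as sufficient for exact planning. Any non-regular dependence on the past, however slight its effect on probabilities, lets a finite-state task simulate a Turing machine. A compositional model that extends RDPs must therefore settle for approximate solutions.

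Two questions remain open. The first is the least number of copies for which Theorem 3.3(b) holds; our results place it between two and six. The second is whether the value problem with a rational threshold obeys the same dichotomy for all environments. We proved this for rational POMDPs only, and Lemma 5.3 uses the nonnegativity of their matrices, which general PSRs lack.
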